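# Testing partially shared structure in high-dimensional factor models: minimax rates and the cost of individual factors

Claude

*Autonomous unpublished manuscript*

**Abstract.** This work studies how well one can test that $K$ high-dimensional factor models share $s$ loading directions when each model also has $q$ factors of its own. Each subject is observed on $d$ variables at $T$ time points. The errors are Gaussian white noise with known variance, ranks and condition numbers are bounded, and the factors have a known strength $\lambda\le d$ but otherwise arbitrary paths. Put $\beta=\sqrt{d/T}/\lambda$, and let $K\ge2$, $T>s+q$ and $d\ge s+2q+2$. If subjects may have additional factors under the alternative, the minimax squared separation is of order $\min\{1,\beta(1+\beta)^q/\sqrt K\}$. Below the spectral threshold, each individual factor therefore multiplies the required number of subjects by $\beta^2$. If the number of factors is known, the same rate is minimax for bounded $T$, and $\beta/\sqrt{KT}$ is minimax for sufficiently strong factors. In the remaining cases the rate is determined up to a factor $\sqrt T$. The tests are valid in finite samples and can succeed when the shared loadings cannot be estimated.

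## 1 Introduction

Factor models describe many time series through a few latent series and a matrix of loadings. When the same variables are recorded for several subjects, one wants to know which part of the loading structure the subjects have in common. Simultaneous component analysis assumes that all of it is common (Timmerman and Kiers, 2003). The JIVE model assumes that a part of it is (Lock et al., 2013; Feng et al., 2018). Düker and Pipiras (2024) observed that common structure is usually imposed without being tested. Building on Han and Inoue (2015), they constructed a test for the equality of two loading spaces with pervasive factors. They left open the problem of testing whether only some of the loading vectors are shared.

This work takes up that problem for any number of subjects. Partial sharing raises two difficulties. Every subject contributes nuisance loadings, and these may themselves be almost shared. Moreover, a single subject may be too noisy for principal component analysis (PCA), so that there are no estimated loading spaces to compare.

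Write $r=s+q$ and
$$
\beta=\frac{\sqrt{d/T}}{\lambda},\qquad \eta=\frac{\beta(1+\beta)^q}{\sqrt K}.\tag{1.1}
$$
The spectral threshold for one subject lies at $\beta\asymp1$ (Baik et al., 2005). Under the assumptions of Section 2, and for $K\ge2$, $T>r$ and $d\ge s+2q+2$, we obtain the following minimax rates.

| Factors per subject | Regime | Squared separation |
|---|---|---|
| between $r$ and $R>r$ | $\lambda\le d$ | $\min\{1,\eta\}$ |
| exactly $r$ | $\lambda\le d$, $T$ bounded | $\min\{1,\eta\}$ |
| exactly $r$ | strong factors, see (3.4) | $\beta/\sqrt{KT}$ |

The exponent in (1.1) counts the individual factors only. In the first two rows, about $\beta^{2(q+1)}$ weak subjects are necessary and sufficient to detect a small fixed violation. No misalignment of the individual loading spaces is assumed.

Existing tests for common structure mostly compare subspaces that are estimated from each sample separately. Silin and Fan (2020), Liao and Todorov (2024) and Brahma et al. (2026) test the equality of two subspaces, the last with a minimax rate for networks. Andreou et al. (2019) test the number of factors common to two panels with strong factors. The closest work is that of Kim and Jung (2026), who test the joint rank of several data blocks. They require every block to be above the spectral threshold, with distinct spikes and proportional dimensions.

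Another line of work takes partial sharing as given and estimates the shared space; see Yang and Ma (2025), Li and Lyu (2025) and Song et al. (2026). Yang and Ma also show that a small angle between two subjects is undetectable. Agterberg (2026) studies estimation and detection of a subspace common to many matrices. We are not aware of an earlier minimax rate for testing partial sharing among many subjects, or of the dependence on $q$ in (1.1).

Several tools are borrowed. Gaussian cloning is standard; see for example Brennan et al. (2018). Unbiased cycle statistics for spectral moments appear in Kong and Valiant (2017). Our lower bounds use the $\chi^2$ method (Ingster and Suslina, 2003) and the information-percolation method of Abbe and Boix-Adserà (2020) and Polyanskiy and Wu (2020).

Section 2 formulates the problem. Section 3 presents the tests and their guarantees, Section 4 gives the lower bounds, and Section 5 concludes. The proofs are in Appendices A–D.

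*Notation:* The spectral and Frobenius norms are $\|\cdot\|$ and $\|\cdot\|_F$. Eigenvalues $\lambda_i(\cdot)$ are in decreasing order, and $e_j(\cdot)$ is their $j$th elementary symmetric function. The orthogonal projection onto $\operatorname{col}(B)^\perp$ is $Q_B$. The set of $d\times s$ matrices with orthonormal columns is $\mathbb V$. Constants $c,C,a_0,a_1,\dots$ depend only on the level $\alpha$ and on $s,q,R,\kappa$ below.

## 2 Hypothesis testing problem

### 2.1 Multi-subject factor model

Subject $k=1,\dots,K$ is observed through $X^k_t=\Lambda_kF^k_t+\varepsilon^k_t\in\mathbb R^d$ for $t=1,\dots,T$. Collecting the time points as columns gives
$$
X^k=G_k+\varepsilon^k,\qquad G_k=\Lambda_k(F_1^k,\dots,F_T^k).
$$
The subjects may also be regimes of one series, separated by known dates. Fix integers $s\ge1$, $q\ge0$ and $R\ge r=s+q$, and a number $\kappa>1$.

**Assumption M.1.** The entries of $\varepsilon^1,\dots,\varepsilon^K$ are independent standard normal variables, independent of the factors.

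**Assumption M.2.** For a known $\lambda>0$ and every $k$, we have $\operatorname{rk}(G_k)\le R$ and
$$
\lambda\le\lambda_r(G_kG_k'/T)\le\lambda_1(G_kG_k'/T)\le\kappa\lambda .
$$

We condition on the factors, so the parameter is $G=(G_1,\dots,G_K)$. Any dependence of the factors over time or across subjects is allowed. Pervasive factors correspond to $\lambda\asymp d$.

### 2.2 The hypothesis of partial sharing

We test
$$
H_0:\quad\text{there is }V\in\mathbb V\text{ such that }\operatorname{rk}(Q_VG_k)\le q\ \text{ for all }k .
$$
Under Assumption M.2, this says that every $G_k$ has rank $r$ and that $\operatorname{col}(V)\subset\operatorname{col}(G_k)$. Thus each loading matrix consists of $s$ common and $q$ individual columns, up to a nonsingular transformation that depends on the subject. The hypothesis of Düker and Pipiras (2024) is the case $K=2$, $q=0$.

Put $L_k=G_k/\sqrt{T\lambda}$ and $S_k=L_kL_k'$. The departure from $H_0$ is measured by
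$$
\Delta=\min_{V\in\mathbb V}\frac1K\sum_{k=1}^K\operatorname{res}_k(V),\qquad \operatorname{res}_k(V)=\sum_{i>q}\lambda_i(L_k'Q_VL_k).
$$
By the Eckart–Young theorem, $KT\lambda\Delta$ is the squared Frobenius distance from $G$ to the collections that satisfy the rank condition in $H_0$.

When $R=r$, this is a distance between loading spaces. Let $P_k$ project onto $\operatorname{col}(G_k)$. Then $P_k\preceq S_k\preceq\kappa P_k$. The $q$ largest eigenvalues of $Q_VP_kQ_V$ equal one, and the others sum to $\|(I-P_k)V\|_F^2$. Hence
$$
\Theta\le\Delta\le\kappa\Theta,\qquad \Theta=\min_{V\in\mathbb V}\frac1K\sum_{k=1}^K\|(I-P_k)V\|_F^2\qquad(R=r).\tag{2.1}
$$

## 3 Testing procedure

### 3.1 Motivation

For a $d\times s$ matrix $B$, define
$$
\psi_k(B)=e_{q+1}\big(L_k'(I-BB')L_k\big),\qquad \psi(B)=\frac1K\sum_k\psi_k(B).
$$
Let $V\in\mathbb V$. The matrix $L_k'Q_VL_k$ has at most $R$ nonzero eigenvalues, all at most $\kappa$. By interlacing, its $q$ largest eigenvalues are at least $\lambda_r(S_k)\ge1$. Therefore
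$$
\operatorname{res}_k(V)\le\psi_k(V)\le C\operatorname{res}_k(V).\tag{3.1}
$$
Unlike the residual, $\psi_k$ is a polynomial in $L_k$. It has an unbiased estimator however weak the subject is.

It remains to minimize over the unknown shared space. Under $H_0$ we have $VV'\preceq K^{-1}\sum_kS_k$, and the right-hand side has bounded trace. The shared vectors thus lie in an ellipsoid whose squared semi-axes have a bounded sum. Searching over such an ellipsoid costs only a constant factor and requires no eigenvalue gap.

When $d>KT$, the ellipsoid cannot be estimated accurately enough. We then search over linear combinations of the noisy observations. Their noise is nearly orthogonal to all loadings, so only their normalization needs a correction.

### 3.2 The test statistic

*Step 1: independent copies.* Let $N=2q+3$. Draw independent standard Gaussian $d\times T$ matrices $H_{k,0},\dots,H_{k,N-1}$, with average $\bar H_k$, and put
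$$
X_{k,i}=(T\lambda)^{-1/2}\big(X^k+\sqrt N\,(H_{k,i}-\bar H_k)\big).
$$
Computing covariances shows that
$$
X_{k,i}=L_k+\sqrt\nu\,Z_{k,i},\qquad \nu=N/(T\lambda),\tag{3.2}
$$
where the $Z_{k,i}$ are independent standard Gaussian matrices.

*Step 2: candidates.* Let $n=KT$ and $Y=K^{-1/2}(X_{1,0},\dots,X_{K,0})\in\mathbb R^{d\times n}$. Set
$$
\widehat\Gamma=\begin{cases}YY'-(n\nu/K)I_d,& d\le n,\\ Y'Y-(d\nu/K)I_n,& d>n.\end{cases}
$$
Given a tolerance $\delta>0$, let $W$ project onto the eigenvectors of $\widehat\Gamma$ with eigenvalues above $6\delta$. Put
$$
D=W\widehat\Gamma W,\qquad J=\begin{cases}D^{1/2},&d\le n,\\ YW,&d>n,\end{cases}\qquad \mathcal A=\{A:\ A'DA=I_s,\ \|A\|\le4\}.
$$
The candidates for the shared loadings are the matrices $JA$ with $A\in\mathcal A$.

*Step 3: the statistic.* Let $\widehat S_{k,i}=X_{k,2i-1}X_{k,2i}'$ for $i=1,\dots,q+1$. With $M=I-BB'$, define
$$
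\widehat\psi_k(B)=\frac1{(q+1)!}\sum_{\pi}\operatorname{sgn}(\pi)\prod_{\text{cycles }(i_1\dots i_l)\text{ of }\pi}\operatorname{tr}\big(\widehat S_{k,i_1}M\cdots\widehat S_{k,i_l}M\big),\tag{3.3}
$$
where $\pi$ runs over the permutations of $\{1,\dots,q+1\}$. The $\widehat S_{k,i}$ are independent with mean $S_k$. Newton's formula for $e_{q+1}$ therefore gives $\mathbb E\,\widehat\psi_k(B)=\psi_k(B)$.

Let $\widehat\psi=K^{-1}\sum_k\widehat\psi_k$ and $\delta=a_1\eta$. If $\delta>1/400$, the test does not reject. Otherwise it rejects when
$$
\inf_{A\in\mathcal A}\widehat\psi(JA)>a_2\eta ,
$$
with the convention $\inf\emptyset=\infty$.

### 3.3 Size and power

**Theorem 3.1.** *Suppose Assumptions M.1–M.2 and $\lambda\le d$. For every $\alpha\in(0,1)$ there are constants $a_1,a_2,C$ such that the following holds for all $K,d,T$. The test rejects with probability at most $\alpha$ under $H_0$, and with probability at least $1-\alpha$ whenever $\Delta\ge C\eta$.*

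If the number of factors is known and the factors are strong, each panel can first be compressed to $r$ time points. This gains a factor $\sqrt T$. The resulting test is described in Appendix C.

**Theorem 3.2.** *Suppose Assumptions M.1–M.2 with $R=r$. For every $\alpha\in(0,1)$ there are constants $a_3,C$ such that the following holds. If*
$$
T\lambda\ge a_3\big(\sqrt{dT_*}+T_*\big),\qquad T_*=T+\log K,\tag{3.4}
$$
*then there is a test of level $\alpha$ whose power is at least $1-\alpha$ whenever*
$$
\Delta\ge \frac{C\beta}{\sqrt{KT}}=\frac{C}{T\lambda}\sqrt{\frac dK}.
$$

For two subjects with pervasive factors and large $d$ and $T$, Theorem 3.2 detects squared angles of order $1/(T\sqrt d)$, for every fixed $q$.

## 4 Limits on the power of any test

**Theorem 4.1.** *Suppose Assumption M.1, and let $K\ge2$, $T\ge r+1$, $d\ge s+2q+2$ and $\lambda>0$. Put*
$$
\rho_*^2=\begin{cases}\min\{1,\eta\},&R>r,\\ \min\{1,\eta/\sqrt T\},&R=r.\end{cases}
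$$
*For every $\alpha\in(0,1)$ there is $c>0$ such that every test satisfies*
$$
\sup_{H_0}\mathbb P(\text{reject})+\sup_{\Delta\ge c\rho_*^2}\mathbb P(\text{do not reject})\ge1-\alpha .
$$
*Both suprema are over parameters that satisfy Assumption M.2.*

Since (3.4) implies $\beta\le C$, the three theorems give the table in Section 1. For $R>r$, the hardest alternatives have one individual factor too many. For $R=r$, every subject has the correct number of factors and only the sharing fails.

The exponent $q+1$ has a combinatorial source. We arrange $q+1$ blocks of variables and $q+1$ blocks of time points in a ring. Whether $H_0$ holds depends on one sign, which can be learned only by going around the whole ring. Each pair of links on the way costs a factor $\beta^2$.

**Corollary 4.1.** *Suppose Assumptions M.1–M.2. Fix $R\ge r$, $T\ge r+1$, $\alpha<1/3$ and a sufficiently small $\rho>0$. Let $\lambda=d^\gamma$ with $0\le\gamma<1/2$. Consider the smallest $K\ge2$ for which $H_0$ can be tested against $\Delta\ge\rho^2$ with both error probabilities at most $\alpha$. As $d\to\infty$, this number is of order*
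$$
d^{(q+1)(1-2\gamma)} .
$$

This follows from Theorems 3.1 and 4.1, because $\eta\asymp d^{(q+1)(1/2-\gamma)}/\sqrt K$.

**Remark 4.1.** Suppose an oracle reveals all factors and all loadings except one shared unit vector $v$. The data then reduce to $v$ multiplied by a number of order $\sqrt{KT\lambda}$, plus $N(0,I_d)$ noise. Consistent estimation therefore requires $KT\lambda/d\to\infty$, which means $K\gg d^{1-\gamma}$ in Corollary 4.1. If $q/(2q+1)<\gamma<1/2$, testing needs fewer subjects than this. One can then test that loadings are shared without being able to say which ones.

## 5 Conclusions

In the Gaussian model, the difficulty of testing partial sharing is governed by the ratio $\beta$ and the number $q$ of individual factors. Above the spectral threshold, individual factors do not change the rate. Below it, each of them multiplies the required number of subjects by $\beta^2$, at least when the number of factors is unknown or the panels are short.

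Several questions remain. For a known number of factors and long panels that violate (3.4), the bounds differ by a factor $\sqrt T$. The tests use a known noise covariance and a known $\lambda$, so they do not cover the approximate factor models treated by Düker and Pipiras (2024). Finally, the constants are not optimized, and we make no claim that the minimization over $\mathcal A$ can be done in polynomial time.

## Appendix A: The candidate set

We use the following consequence of Davidson and Szarek (2001, Theorem II.13). Let $Z$ be a $p\times p'$ standard Gaussian matrix, $x>0$ and $y=\sqrt{p'}+x$. With probability at least $1-2e^{-x^2/2}$,
$$
\|Z\|\le\sqrt p+y,\qquad \|Z'Z-pI\|\le2\sqrt p\,y+y^2.\tag{A.1}
$$
We also use that $H_1H_1'\preceq H_2H_2'$ implies $H_1=H_2A$ for some $A$ with $\|A\|\le1$.

If $d\le n$, put $\Pi=I_d$. If $d>n$, let $\Pi$ be a fixed orthogonal projection of rank $n$ whose range contains every $\operatorname{col}(L_k)$. Let $\tau=\min\{\sqrt d,\ dT\nu\}$.

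**Lemma A.1.** *Let $X_{k,0}=L_k+\sqrt\nu Z_{k,0}$ for some $\nu>0$, where $\operatorname{rk}(L_k)\le R$ and $1\le\lambda_r(S_k)\le\lambda_1(S_k)\le\kappa$. There is $a_0\ge1$ such that, if $a_0\nu\sqrt{dT/K}\le\delta\le1/400$, the following holds with probability at least $1-\alpha/3$.*

1. *$\|\Pi J\|_F^2\le C$, $\ \|(I-\Pi)J\|_F^2\le C\tau$ and $\operatorname{rk}(J)\le\sqrt{dn}$.*
2. *For every $A\in\mathcal A$, the matrix $B=\Pi JA$ satisfies $\|B'B-I_s\|\le16\delta$.*
3. *If $H_0$ holds with $V\in\mathbb V$, there is $A\in\mathcal A$ for which $\|Q_VB\|\le10\sqrt\delta$ and $\|Q_BV\|\le5\sqrt\delta$.*

*Proof.* Write $Y=U+\zeta$, where $U=K^{-1/2}(L_1,\dots,L_K)$ and $\zeta$ has independent $N(0,\nu/K)$ entries.

If $d>n$, put $\Gamma=U'U$, $Y_1=\Pi Y$ and $\Gamma_1=Y_1'Y_1$. Then
$$
Y_1-U=\Pi\zeta,\qquad \widehat\Gamma-\Gamma_1=\zeta'\zeta-(d\nu/K)I-\zeta'\Pi\zeta .
$$
Note that $\nu\sqrt{dT/K}=\nu\sqrt{dn}/K$. By (A.1), for large $a_0$ and with probability at least $1-\alpha/3$, we have $\|\zeta\|^2\le Cd\nu/K$ and
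$$
\|Y_1-U\|^2\le\delta,\qquad\|\widehat\Gamma-\Gamma_1\|\le\delta.\tag{A.2}
$$
If $d\le n$, the same argument applied to $Y'$ gives a matrix $Y_1$ satisfying (A.2), now with $\Gamma=UU'$ and $\Gamma_1=Y_1Y_1'$.

In both cases, (A.2) implies
$$
\widehat\Gamma\preceq2\Gamma+3\delta I,\qquad \Gamma\preceq2\widehat\Gamma+4\delta I.
$$
Since $6\delta W\preceq D$, it follows that
$$
D\preceq4W\Gamma W,\qquad W\Gamma W\preceq3D,\qquad \|(I-W)\Gamma(I-W)\|\le16\delta.\tag{A.3}
$$
In particular $\operatorname{tr}D\le4R\kappa$, and $m=\operatorname{rk}(W)$ is at most $\min\{d,\,n,\,R\kappa/\delta\}$.

For $d\le n$, statements 1 and 2 are now immediate. For $d>n$,
$$
\|\Pi J\|_F^2=\operatorname{tr}(W\Gamma_1W)\le\operatorname{tr}D+m\delta\le C .
$$
Also $\|(I-\Pi)J\|_F^2\le m\|\zeta\|^2\le Cmd\nu/K$. This is at most $CdT\nu$ because $m\le n$, and at most $C\sqrt{d/n}$ because $m\le R\kappa/\delta$. Statement 2 follows from $B'B-I=A'W(\Gamma_1-\widehat\Gamma)WA$.

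For statement 3, note that $H_0$ gives $S_k\succeq VV'$ for all $k$, so that $UU'\succeq VV'$.

- If $d\le n$, then (A.3) gives $WV=D^{1/2}A_1$ with $\|A_1\|^2\le3$, and $\|WV-V\|\le4\sqrt\delta$.
- If $d>n$, write $V=UA_1$ with $\|A_1\|\le1$. Then $\|Y_1WA_1-V\|\le\|Y_1-U\|+\|U(I-W)\|\le5\sqrt\delta$.

In both cases, $B_1=\Pi JA_1$ satisfies $\|B_1-V\|\le5\sqrt\delta$, and
$$
H:=A_1'DA_1\succeq B_1'B_1-\delta I\succeq I/4 .
$$
Hence $A=A_1H^{-1/2}$ belongs to $\mathcal A$, and $B=B_1H^{-1/2}$. Finally, $Q_VB=Q_V(B_1-V)H^{-1/2}$ and $Q_BV=Q_B(V-B_1)$, which gives the two bounds. ∎

## Appendix B: Proof of Theorem 3.1

The assumption $\lambda\le d$ gives $\tau\ge1$. Put $b=\nu\sqrt{dT}=N\beta$. The definition of $\tau$ yields
$$
\nu\tau\le\min\{b,b^2\},\qquad \nu^2T\tau^2\le b^2,\qquad \nu d\le\tau(1+b).\tag{B.1}
$$

**Lemma B.1.** *Let $J$ be a fixed matrix with $\|J\|_F^2\le C\tau$ and $\max_k\|L_k'J\|_F^2\le C$. Then, with $A$ ranging over matrices with $s$ columns,*
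$$
\mathbb E\sup_{\|A\|\le4}\big|\widehat\psi(JA)-\psi(JA)\big|^2\le C\eta^2 .
$$

*Proof.* We first treat one subject and drop the index $k$.

*One factor.* Each $\widehat S_i$ has the form $\widehat S=S+\Xi$, where
$$
\Xi=\sqrt\nu\,LZ_2'+\sqrt\nu\,Z_1L'+\nu Z_1Z_2' .
$$
The three summands are centered and uncorrelated. For fixed matrices of suitable sizes, it follows that
$$
\mathbb E\|H_1'\Xi H\|_F^2=\nu\|L'H_1\|_F^2\|H\|_F^2+\nu\|H_1\|_F^2\|L'H\|_F^2+\nu^2T\|H_1\|_F^2\|H\|_F^2,\tag{B.2}
$$
$$
\mathbb E\big(\operatorname{tr}(\Xi H)\big)^2=\nu\|HL\|_F^2+\nu\|L'H\|_F^2+\nu^2T\|H\|_F^2.\tag{B.3}
$$
Introduce the norm $|H|^2=\|L'H\|_F^2+\|H\|_F^2/\tau$. By (B.1) and (B.2),
$$
\mathbb E\|H_1'\Xi H\|_F^2\le3b^2|H_1|^2|H|^2.\tag{B.4}
$$
Taking $H_1=L$ gives $\mathbb E\|L'\Xi H\|_F^2\le Cb^2|H|^2$. Taking $H_1=I_d$ in (B.2) gives
$$
\tau^{-1}\,\mathbb E\|\Xi H\|_F^2\le C(\nu+\nu d/\tau+b^2)|H|^2\le C(1+b^2)|H|^2 .
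$$
Since $|SH|\le C|H|$, we conclude that
$$
\mathbb E|\widehat SH|^2\le C(1+b^2)|H|^2.\tag{B.5}
$$

*Chains.* Call $J'\widehat S_j\cdots\widehat S_1J$ an open chain and $\operatorname{tr}(\widehat S_j\cdots\widehat S_1)$ a closed chain, both of length $j\le q+1$. We claim that every chain $\mathcal X$ of length $j$ satisfies
$$
\|\mathbb E\mathcal X\|_F\le C,\qquad \mathbb E\|\mathcal X-\mathbb E\mathcal X\|_F^2\le Cb^2(1+b^2)^{j-1}.\tag{B.6}
$$
The first bound holds because the mean is $J'S^jJ$ or $\operatorname{tr}S^j$. For the second, use
$$
\widehat S_j\cdots\widehat S_1-S^j=\sum_{i=1}^jS^{j-i}\,\Xi_i\,\widehat S_{i-1}\cdots\widehat S_1 .
$$
For an open chain, $|S^{j-i}J|\le C$ and $|J|\le C$. Applying (B.4) once and (B.5) repeatedly bounds the second moment of the $i$th term by $Cb^2(1+b^2)^{i-1}$.

For a closed chain, apply (B.3) with $H=\widehat S_{i-1}\cdots\widehat S_1S^{j-i}$. We have $|S^{j-i}L|^2\le C$ and $|S^{j-i}|^2\le Cd/\tau$, so (B.5) gives
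$$
\mathbb E\|HL\|_F^2\le C\tau(1+b^2)^{i-1},\qquad \mathbb E\|H\|_F^2\le Cd(1+b^2)^{i-1}.
$$
The first of these bounds also holds for $\mathbb E\|L'H\|_F^2$. To see this, transpose and use that $\widehat S'$ has the same law as $\widehat S$. The second moment of the $i$th term is therefore at most
$$
C(\nu\tau+\nu^2Td)(1+b^2)^{i-1}\le Cb^2(1+b^2)^{i-1}.
$$
This proves (B.6).

*The supremum.* In (3.3), expand every factor $M=I-JAA'J'$. A cycle in which only the identity is chosen is a closed chain. Any other cycle becomes $\pm\operatorname{tr}(AA'\mathcal X_1\cdots AA'\mathcal X_h)$ with open chains $\mathcal X_1,\dots,\mathcal X_h$. This is the inner product of $\mathcal X_1\otimes\cdots\otimes\mathcal X_h$ with a tensor of Frobenius norm $\|AA'\|_F^h\le C$.

Thus $\widehat\psi_k(JA)$ is a sum of boundedly many terms $\langle\mathcal U(A),\mathcal T_k\rangle$. Here $\mathcal U(A)$ does not depend on $k$ and has Frobenius norm at most $C$. The tensor $\mathcal T_k$ does not depend on $A$. It is a tensor product of independent chains $\mathcal X_i$ whose lengths sum to $q+1$. By (B.6),
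$$
\mathbb E\|\mathcal T_k-\mathbb E\mathcal T_k\|_F^2=\prod_i\mathbb E\|\mathcal X_i\|_F^2-\prod_i\|\mathbb E\mathcal X_i\|_F^2\le Cb^2(1+b^2)^q .
$$
Averaging over the independent subjects divides this bound by $K$. The Cauchy–Schwarz inequality completes the proof. ∎

*Proof of Theorem 3.1.* Take $a_1=Na_0$, so that $\delta=a_1\eta\ge a_0\nu\sqrt{dT/K}$. If $\delta>1/400$, the alternative $\Delta\ge C\eta$ is empty for large $C$, because $\Delta\le R\kappa$. Assume therefore that $\delta\le1/400$.

The matrix $J$ is independent of the copies used in (3.3), and $L_k'J=L_k'\Pi J$. By Lemmas A.1 and B.1 and Markov's inequality, with probability at least $1-\alpha$ the conclusions of Lemma A.1 hold and
$$
\sup_{A\in\mathcal A}|\widehat\psi(JA)-\psi(JA)|\le C\eta .
$$

Let $A\in\mathcal A$ and $B=\Pi JA$, and let $V_B\in\mathbb V$ span $\operatorname{col}(B)$. Then $\psi_k(JA)=\psi_k(B)$, and $\|BB'-V_BV_B'\|\le16\delta$. The matrices $L_k'(I-BB')L_k$ and $L_k'Q_BL_k$ have bounded norm and act on the row space of $L_k$, whose dimension is at most $R$. Hence
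$$
|\psi_k(JA)-\psi_k(V_B)|\le C\delta .
$$
By (3.1), the test statistic is at least $\Delta-C\eta$.

Under $H_0$, take $A$ from statement 3 of Lemma A.1. We have $Q_BL_k=Q_BQ_VL_k+Q_BVV'L_k$, and the first summand has rank at most $q$. Therefore
$$
\operatorname{res}_k(V_B)\le\|Q_BVV'L_k\|_F^2\le C\delta .
$$
By (3.1), the statistic is then at most $a_2\eta$ for a suitable constant $a_2$. Together with the lower bound on the statistic, this proves both claims. ∎

## Appendix C: Proof of Theorem 3.2

*Compression.* Make four copies as in (3.2), with noise variance $\nu_0=4/(T\lambda)$. Let $O_k\in\mathbb R^{T\times r}$ contain the leading right singular vectors of $X_{k,3}$. By (A.1), a union bound and (3.4), with probability at least $1-\alpha/3$ and for all $k$,
$$
\|X_{k,3}'X_{k,3}-d\nu_0I-L_k'L_k\|\le2\sqrt{\kappa\nu_0}\,\|P_kZ_{k,3}\|+\nu_0\|Z_{k,3}'Z_{k,3}-dI\|\le\tfrac18 .
$$
Since $L_k$ has rank $r$, Weyl's inequality gives $\|L_k(I-O_kO_k')\|^2\le1/4$. Thus $L_kO_k$ has the same column space as $L_k$, and its squared singular values lie in $[3/4,\kappa]$.

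Condition on the $O_k$, and replace $X_{k,i}$ by $2X_{k,i}O_k$ for $i=0,1,2$. This is model (3.2) with $r$ time points, $\nu=16/(T\lambda)$, and $4\kappa$ in place of $\kappa$. The projections $P_k$ are unchanged. From now on $L_k$ denotes the new $d\times r$ signal. Put $\eta'=\nu\sqrt{d/K}$, and note that $\nu\sqrt d\le C$.

*The test.* Form $J$ and $\mathcal A$ from the new copies $X_{k,0}$, with $\delta=a_0\sqrt r\,\eta'$. If $\delta>1/400$, do not reject; the alternative is then empty for large $C$. Otherwise reject when $\inf_{A\in\mathcal A}\widehat\phi(A)>a_4\eta'$, where
$$
\widehat\phi(A)=\frac1K\sum_{k}\sum_{x}\det\big(X_{k,1}'(I-xx')X_{k,2}\big)
$$
and $x$ runs over the $s$ columns of $JA$. We condition on $J$ and work on the event of Lemma A.1.

Each determinant is multilinear in the independent columns of $X_{k,1}$ and $X_{k,2}$. Its mean is therefore $c_k(1-x'P_kx)$, where $c_k=\det(L_k'L_k)\in[1,C]$. Write $\phi(A)$ for the mean of $\widehat\phi(A)$, and put
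$$
h(A)=\frac1K\sum_k\|(I-P_k)\Pi JA\|_F^2 .
$$
Statement 2 of Lemma A.1 gives
$$
h(A)-C\delta\le\phi(A)\le Ch(A)+C\delta,\qquad h(A)\ge\Theta/2 .
$$
Under $H_0$, statement 3 provides $A$ with $h(A)\le C\delta$. In view of (2.1), it suffices to show that, with probability at least $1-\alpha/3$,
$$
|\widehat\phi(A)-\phi(A)|\le C\big(\eta'+\sqrt{\eta'h(A)}\big)\quad\text{for all }A\in\mathcal A.\tag{C.1}
$$

*Higher-order terms.* Let $x=Ja$ with $\|a\|\le4$, and let $\Omega_k=X_{k,1}'X_{k,2}$. The determinant equals
$$
\det\Omega_k-a'\big[J'X_{k,2}\operatorname{adj}(\Omega_k)X_{k,1}'J\big]a .
$$
Expand $\det\Omega_k$ and the bracket in powers of $\sqrt\nu$. We have $\|J'L_k\|_F\le C$ and $\|J\|_F^2\le C(1+d\nu)$. In every fixed moment norm, the matrices $\sqrt\nu L_k'Z_{k,i}$ and $\sqrt\nu J'Z_{k,i}$ have Frobenius norm $O(\sqrt\nu+\nu\sqrt d)$. Likewise, $\nu Z_{k,1}'Z_{k,2}$ has norm $O(\nu\sqrt d)$.

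Since $(\sqrt\nu+\nu\sqrt d)^2\le C\nu\sqrt d$, the terms of order two and higher have $L^2$ norm at most $C\nu\sqrt d$. Their sum is centered. After averaging over $k$, their contribution has $L^2$ norm at most $C\eta'$, uniformly in $a$.

*The first-order term.* Put $\widetilde Z_k=Z_{k,1}+Z_{k,2}$ and $g_k=\operatorname{tr}(L_k^+\widetilde Z_k)$, where $+$ denotes the pseudoinverse. The first-order term is $\sqrt\nu/2$ times the derivative of $c_k(1-x'P_kx)$ in the direction $\widetilde Z_k$. It equals
$$
\sqrt\nu\,c_k\big[g_k(1-x'P_kx)-x'(I-P_k)\widetilde Z_kL_k^+x\big].
$$
We split it as
$$
\sqrt\nu\,c_kg_k\big(1-\|\Pi x\|^2\big)-\sqrt\nu\,c_k\,x'(I-\Pi)\widetilde Z_kL_k^+x+\langle M_ka,N_ka\rangle,
$$
where
$$
M_k=(I-P_k)\Pi J,\qquad N_k=\sqrt\nu\,c_k\big(g_k\Pi J-\widetilde Z_kL_k^+J\big).
$$

For columns of $JA$ we have $|1-\|\Pi x\|^2|\le16\delta$. The average of the first summand is thus at most $16\delta$ times a variable with bounded second moment.

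The average of the second summand is a quadratic form in $a$. Its matrix has expected squared Frobenius norm at most
$$
C(\nu/K)\,\|(I-\Pi)J\|_F^2\le C\nu^2d/K=C\eta'^2 .
$$

For the third summand, let $\Sigma=K^{-1}\sum_kM_k'M_k$ and $\Psi=(\Sigma^{1/2})^+$. Then $M_k=M_k\Psi\Sigma^{1/2}$, so
$$
\Big|\frac1K\sum_k\langle M_ka,N_ka\rangle\Big|\le4\,(a'\Sigma a)^{1/2}\,\Big\|\frac1K\sum_k\Psi M_k'N_k\Big\|_F .
$$
For a column $a$ of $A$ we have $a'\Sigma a\le h(A)$. The $N_k$ are independent and centered, and $\mathbb E\|H'N_k\|_F^2\le C\nu\|H\|_F^2$ for every fixed $H$. The last norm therefore has second moment at most
$$
\frac{C\nu}{K^2}\sum_k\|M_k\Psi\|_F^2=\frac{C\nu}K\operatorname{rk}(\Sigma)\le\frac{C\nu\sqrt{dKr}}K\le C\eta' .
$$
Markov's inequality now gives (C.1). ∎

## Appendix D: Proof of Theorem 4.1

### D.1 A percolation bound

The following lemma is a variant of the results of Abbe and Boix-Adserà (2020) and Polyanskiy and Wu (2020). We include a proof along the lines of the latter paper.

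**Lemma D.1.** *Consider a finite graph in which some edges are marked. Let $z$ and the vertex labels $x_u$ be independent uniform signs. For an edge $e=uu'$, put $\chi_e=x_ux_{u'}z$ if $e$ is marked and $\chi_e=x_ux_{u'}$ otherwise. For each edge we observe $Y_e=\pm\sqrt{w_e}\,\chi_e+N(0,1)$, with known signs and independent errors. Let $\mathbb P_\pm$ be the law of the observations given $z=\pm1$. Then*
$$
\operatorname{TV}(\mathbb P_+,\mathbb P_-)^2\le\sum_{\mathcal C}\prod_{e\in\mathcal C}\min\{1,w_e\},
$$
*where $\mathcal C$ runs over the cycles that contain an odd number of marked edges.*

*Proof.* The left-hand side equals $(\mathbb E|\mathbb E(z\mid Y)|)^2$, which is at most $\mathbb E[\mathbb E(z\mid Y)^2]$. We claim that the latter quantity does not decrease if one $Y_e$ is replaced by an observation that reveals $\chi_e$ with probability $\min\{1,w_e\}$ and is blank otherwise.

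Condition on all other observations. The conditional mean of $z$ given $\chi_e$ is affine in $\chi_e$. It is therefore enough to show that
$$
\operatorname{Var}\big(\mathbb E(\chi_e\mid Y_e)\big)\le\min\{1,w_e\}\operatorname{Var}(\chi_e)
$$
for every prior $p=\mathbb P(\chi_e=1)$, since the new observation attains equality. Let $g_\pm$ be the two densities of $Y_e$. The ratio of the variances is at most one, and it equals
$$
p(1-p)\int\frac{(g_+-g_-)^2}{pg_++(1-p)g_-}\le\int\big(\sqrt{g_+}-\sqrt{g_-}\big)^2=2\big(1-e^{-w_e/2}\big)\le w_e .
$$
The first inequality uses $pg_++(1-p)g_-\ge p(1-p)(\sqrt{g_+}+\sqrt{g_-})^2$. This proves the claim.

Replace all observations in turn. Then $z$ is either a product of revealed $\chi_e$ or independent of them. In the first case, some set of revealed edges has all degrees even and an odd number of marked edges. This set contains a cycle with an odd number of marked edges. A union bound finishes the proof. ∎

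### D.2 Setup

We construct a prior on $H_0$ and a prior on $\{\Delta\ge c\rho_*^2\}$ under which the laws of the data are within $\alpha$ in total variation.

Choose $\omega\in(0,1/6]$ with $\big(\tfrac{1+3\omega}{1-3\omega}\big)^2\le\kappa$. Put $\mu=T\lambda/(1-3\omega)^2$, and let $0<\rho\le\omega$. Let $v_1,\dots,v_s$ be the first coordinate vectors of $\mathbb R^d$, and $g_1,\dots,g_s$ those of $\mathbb R^T$.

Among the other time points choose $q+1$ disjoint blocks of size $T_0=\lfloor(T-s)/(q+1)\rfloor\asymp T$. Among the other variables choose $2q+2$ disjoint blocks of size $d_0=\lfloor(d-s)/(2q+2)\rfloor\asymp d$. Odd subjects use the first $q+1$ variable blocks, and even subjects use the rest.

Independently for each subject, let $\xi_0,\dots,\xi_q$ be random unit vectors supported on its variable blocks, with independent uniform entries $\pm d_0^{-1/2}$. Define $f_0,\dots,f_q$ in the same way on the time blocks.

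We take $G_k=\sqrt\mu\,\widetilde G_k$. In each construction, $\widetilde G_k$ has rank at most $R$ and is within $3\omega$, in spectral norm, of a partial isometry of rank $r$. Assumption M.2 therefore holds.

For $R=r$ we need the following fact. Suppose that $\|(I-P_k)v_1\|\ge\theta$ for all $k$, with $0<\theta\le1$. Then
$$
\Delta\ge\theta^2/15.\tag{D.1}
$$
To see this, take $V\in\mathbb V$ and a unit vector $u\in\operatorname{col}(V)$ orthogonal to $v_2,\dots,v_s$. Write $u=u_1v_1+u_0$ with $u_0\perp v_1$. For odd $k$ and even $l$, put
$$
\varrho^2=\|(I-P_k)u\|^2+\|(I-P_l)u\|^2 .
$$
The two subjects use disjoint variable blocks, so $\|u_0\|\le\varrho$. Also $|u_1|\theta\le\|(I-P_k)u\|+\|u_0\|\le2\varrho$. Hence $\varrho^2\ge\theta^2/5$. There are at least $K/3$ disjoint such pairs, and (D.1) follows from (2.1).

### D.3 The case of bounded $\beta$ or $q=0$

Under the null prior, let
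$$
\widetilde G_k=\sum_{i=1}^s v_ig_i'+\sum_{j=1}^q\xi_jf_j' .
$$
Under the alternative prior, add $\rho\,\xi_0f'$. Here $f=f_0$ if $R>r$, and $f=g_1$ if $R=r$.

If $R>r$, interlacing gives $\operatorname{res}_k(V)\ge\lambda_{r+1}(S_k)\ge\rho^2$ for every $V$. If $R=r$, the vector $\rho v_1-\xi_0$ is orthogonal to $\operatorname{col}(G_k)$, so (D.1) applies with $\theta=\rho/2$. In both cases $\Delta\ge c\rho^2$.

The two laws differ only in the rows that support $\xi_0$. These rows are independent of the others and are pure noise under the null prior. Let $T_1$ be the size of the support of $f$, and let $\bar\xi_0,\bar f$ be independent copies of $\xi_0,f$. The $\chi^2$ divergence satisfies
$$
1+\chi^2=\Big(\mathbb E\exp\big(\mu\rho^2\langle\xi_0,\bar\xi_0\rangle\langle f,\bar f\rangle\big)\Big)^K\le\Big(1-\frac{\mu^2\rho^4}{d_0T_1}\Big)^{-K/2}.
$$
The inequality applies the sub-Gaussian bound for sums of signs twice, and it holds whenever the last bracket is positive.

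Since $\mu^2/(d_0T_0)\asymp\beta^{-2}$, the total variation is at most $\alpha$ for
$$
\rho^2=c\min\{1,\beta/\sqrt K\}\quad(R>r),\qquad \rho^2=c\min\{1,\beta/\sqrt{KT}\}\quad(R=r).
$$
This proves the theorem when $q=0$, and also when $\beta$ is below any given constant.

### D.4 The case of large $\beta$ and $q\ge1$

For a sign $z$ common to all subjects, put
$$
E_k^z=\sum_{j=1}^q\xi_j(f_j-\omega f_{j-1})'+\rho\,\xi_0(f_q-z\omega^qf_0)' ,
$$
and
$$
\widetilde G_k=E_k^z+\sum_{i=2}^sv_ig_i'+\begin{cases}v_1g_1',&R>r,\\ v_1f_0',&R=r.\end{cases}
$$

For $z=1$, the matrix $E_k^z$ annihilates $\sum_{j=0}^q\omega^jf_j$. It therefore has rank at most $q$, and $H_0$ holds with $V=(v_1,\dots,v_s)$.

For $z=-1$, the matrix of $E_k^z$ in the bases $(\xi_j)$ and $(f_j)$ has determinant $\pm2\rho\omega^q$ and norm at most $2$. Its smallest singular value is thus at least $c\rho$. If $R>r$, interlacing gives $\Delta\ge c\rho^2$. If $R=r$, consider
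$$
y=2\rho\omega^qv_1-\xi_0+\rho\sum_{j=1}^q\omega^{q-j}\xi_j .
$$
A telescoping sum shows that $\widetilde G_k'y=0$, and $\|y\|\le2$. Hence (D.1) applies with $\theta=\rho\omega^q$, and again $\Delta\ge c\rho^2$.

It remains to bound the total variation with Lemma D.1. The vertices are the coordinates of the vectors $\xi_j$ and $f_j$ of all subjects, labeled by their signs. The edges are the data entries with a random mean. For one subject, the vertices form $2q+2$ layers arranged in the ring
$$
f_0,\ \xi_1,\ f_1,\ \dots,\ \xi_q,\ f_q,\ \xi_0,\ f_0 ,
$$
and consecutive layers are completely joined. The marked edges are those between $\xi_0$ and $f_0$. Every edge has weight at most $w=\mu/(d_0T_0)$, and the edges at $\xi_0$ have weight at most $\rho^2w$.

If $R=r$, the entries in row $v_1$ join all layers $f_0$ to one further vertex $o$. Its label may be fixed at $1$, because flipping all labels leaves the observations unchanged. For the edges at $o$ we use the bound $\min\{1,w_e\}\le1$.

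Take a cycle with an odd number of marked edges, and delete $o$ if the cycle passes through it. What remains lies within one subject and projects to a closed walk on the ring. A closed walk traverses all links of the ring with the same parity, which here is odd. The walk thus has $2\ell\ge2q+2$ edges, at least two of which are at $\xi_0$.

For each subject, there are at most $\big((q+1)^2d_0T_0\big)^\ell$ such cycles that avoid $o$. There are at most $T_0$ times as many that pass through $o$. Put
$$
p=(q+1)^2d_0T_0w^2\le C\beta^{-2},
$$
and take $\beta$ large enough that $p\le1/2$. Lemma D.1 then gives
$$
\operatorname{TV}^2\le K\rho^4\big(1+T_0\mathbf 1_{\{R=r\}}\big)\sum_{\ell\ge q+1}p^\ell\le CK\rho^4\big(1+T\,\mathbf 1_{\{R=r\}}\big)\beta^{-2(q+1)} .
$$
Since $\eta\asymp\beta^{q+1}/\sqrt K$ in this range, the total variation is at most $\alpha$ for $\rho^2=c\rho_*^2$. The two error probabilities of any test therefore sum to at least $1-\alpha$. ∎
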